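# Sharp Thresholds for Node Regression on Random Geometric Graphs with Erdős–Rényi Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention can remove measurement error from node covariates even when most edges are spurious. Laha, Liu and Austern (2026) proved this for linear regression on a $d$-dimensional random geometric graph of degree about $n^\alpha$, overlaid with an Erdős–Rényi graph of degree $n^\gamma$. They assume an upper bound on $\gamma$ and $(\log n)^3\ll d\ll n^{\min\{\alpha,1/3\}}$, and their bound on the estimation error decays no faster than $(\log n)^{-1/2}$.

We determine exactly when their two tasks are solvable as $d\to\infty$. For all $\alpha,\gamma\in(0,1)$ and all noise levels, the regression coefficient can be estimated consistently if and only if $d\ll n$, and the oracle prediction risk can be attained if and only if $d\ll n^\alpha\sqrt{\log n}$. In the latter range we also attain the minimax estimation rate $\sqrt{d/n}$.

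The general predictor uses posterior sampling and is not known to be efficient. We therefore also give a linear-time attention layer with the minimax rate and the oracle risk. It reaches the optimal dimension while tolerating twice the earlier gap $\gamma-\alpha$. Under heavier contamination it works below dimension $n^\kappa$ for an explicit $\kappa$, and we prove that no single attention layer denoises beyond this exponent.

## 1 Introduction

A graph attention network (Veličković et al., 2018) lets each node decide which neighbours to listen to. This should help when both features and edges are unreliable: the features point to the useful edges, and those edges are then used to correct the features. We ask how much corruption this mechanism can withstand, and how far it is from the best possible use of the data.

We work in the model of Laha, Liu and Austern (2026), abbreviated LLA below. Node $i$ has a hidden Gaussian covariate $x_i\in\mathbb R^d$, an observed feature $z_i=x_i+\eta_i$, and a response $y_i=x_i^\top\beta+\varepsilon_i$. Pairs with large $x_i^\top x_j$ are joined, which gives a node about $n^\alpha$ geometric neighbours. About $n^\gamma$ Erdős–Rényi (ER) neighbours are then added. The tasks are to estimate $\beta$ and to predict the response of an unlabelled node.

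Let $\rho$ be the fraction of the variance of $z_i$ that comes from $x_i$, and let $\theta=(\gamma-\alpha)_+/(1-\alpha)\in[0,1)$ measure the contamination. The main theorems of LLA (Theorems 4.2 and 4.3) give consistent estimation and vanishing excess prediction risk under the conditions in the first row below. The other rows are proved here.

| Result | Contamination | Dimension | Bound on estimation error | Excess risk | Efficient |
|---|---|---|---|---|---|
| LLA | $\theta<\rho^2/2$ | $\log^3 n\ll d\ll n^{\min\{\alpha,1/3\}}$ | at best $(\log n)^{-1/2}$ | $\to0$ | yes |
| Thm 4.1 | any | $d\ll n$ | $\to0$ | not treated | yes |
| Thms 4.2, 4.3 | $\theta<\rho^2$ | $1\ll d\ll n^\alpha\sqrt{\log n}$ | $\sqrt{d/n}$ | $\to0$ | yes |
| Thms 4.2, 4.3 | any | $1\ll d\ll n^{\kappa-\epsilon}$ | $\sqrt{d/n}$ | $\to0$ | yes |
| Thm 4.4 | any | $1\ll d\ll n^\alpha\sqrt{\log n}$ | $\sqrt{d/n}$ | $\to0$ | not known |

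Theorem 4.5 shows that the rate $\sqrt{d/n}$ and the limits $n$ and $n^\alpha\sqrt{\log n}$ are optimal among all procedures. Theorem 4.7 shows that $\kappa$, defined in (1), is optimal among single attention layers.

Three ideas give the upper bounds.

- We project each attention message orthogonally to its query. The ER neighbours then contribute no bias, so they may greatly outnumber the geometric neighbours even after screening.
- We use the message as an instrument rather than as a regressor. The denoising error then drops out of the estimation rate.
- A coarse description of a latent configuration takes $O(nd)$ nats, while fitting one ER edge takes order $\log n$ nats. When $d\ll n^\alpha\sqrt{\log n}$, a configuration drawn from the posterior therefore uses very few ER edges, however many are available.

**Notations.** For a vector $w$, write $\bar w=w/\|w\|$, with $\bar0=0$. For a unit vector $e$, write $P_e=I-ee^\top$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\Phi^c$. We write $a\ll b$ for $a=o(b)$, and $a_+=\max\{a,0\}$. Constants $c,C>0$ may depend on the fixed parameters but not on $n$ or $d$.

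## 2 Related work

**Attention on random graphs.** Fountoulakis et al. (2022) and Ma et al. (2024) study when attention helps classification in contextual stochastic block models. The closest work is LLA. We take from it the model, the strategy of screening and then averaging, and the principle that scores should be decoupled from the averaged values. LLA decouple by splitting the coordinates in half. We instead split off only the query direction. A similar projection was proposed for language models by Zhai (2026). Our proofs use no result of LLA.

**Recovering latent geometry.** Li and Schramm (2023) and Fernandez and Zhu (2026) recover latent vectors, up to rotation, from an uncontaminated graph by spectral methods. At our edge density $q$, the latter result covers $\log^3n\ll d\ll nq$. Mao and Zhang (2024) rule out recovery for $d\gtrsim nq\log(1/q)$ by counting entropy. Our Theorem 4.5(b) adapts their argument to a single node with a feature vector. The new part of our threshold is that it is attained, and remains so under polynomially denser contamination.

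**Contaminated geometric graphs.** Parthasarathy et al. (2017) and Kahle, Tian and Wang (2018) filter ER edges from low-dimensional geometric graphs using common neighbours and cliques. Mao, Wein and Zhang (2024) find information-theoretic thresholds for a circular geometry planted in a random graph. Liu and Rácz (2021) study detection of geometry in noisy high-dimensional graphs.

**Instruments and information bounds.** Binary instruments for errors-in-variables regression go back to Wald (1940). Bramoullé, Djebbari and Fortin (2009) use the covariates of other network members as instruments for peer effects. Our analysis of posterior sampling uses the exchangeability of the truth and a posterior draw, known as the Nishimori identity. It also uses the method of Russo and Zou (2016) for bounding selection bias by mutual information.

## 3 Node regression on random graphs

### 3.1 Covariates and responses

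Nodes $1,\dots,n$ are labelled and node $0$ is unlabelled. Let
$$x_i\sim N(0,\sigma_x^2I_d),\qquad \eta_i\sim N(0,\sigma_\eta^2I_d),\qquad \varepsilon_i\sim N(0,\sigma_\varepsilon^2)$$
be mutually independent, and put $z_i=x_i+\eta_i$ and $y_i=x_i^\top\beta+\varepsilon_i$. The three variances are fixed and positive, and $\|\beta\|$ is bounded.

### 3.2 Graph distribution

Fix $\alpha,\gamma\in(0,1)$, and set $t=\sqrt{2(1-\alpha)\log n}$ and $p=n^{\gamma-1}$. For each unordered pair of nodes let
$$H_{ij}=\mathbf 1\{x_i^\top x_j\ge\sigma_x^2t\sqrt d\},\qquad B_{ij}\sim\mathrm{Bernoulli}(p),\qquad A_{ij}=\max\{H_{ij},B_{ij}\}.$$
The $B_{ij}$ are independent of each other and of the node variables. We observe $A$, all the $z_i$, and $y_1,\dots,y_n$.

### 3.3 Asymptotic regime and parameters

Define
$$\sigma^2=\sigma_x^2+\sigma_\eta^2,\quad \rho=\frac{\sigma_x^2}{\sigma^2},\quad v=\sigma_x^2(1-\rho),\quad \theta=\frac{(\gamma-\alpha)_+}{1-\alpha},\quad d_*=n^\alpha\sqrt{\log n}.$$
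With $\theta_2=1-(1-\rho^2)/(1+\rho^2)^2$, the *attention exponent* is
$$\kappa=\alpha-(1-\alpha)\ell_*,\qquad 
\ell_*=\begin{cases}0,&\theta\le\rho^2,\\[2pt] \rho^{-2}\big(\sqrt{1-\rho^2}-\sqrt{1-\theta}\big)^2,&\rho^2\le\theta\le\theta_2,\\[2pt] \theta-2\rho^2/(1+\rho^2),&\theta\ge\theta_2.\end{cases}\tag{1}$$
Fix an arbitrarily small $\epsilon>0$ and put
$$d_{\rm att}=d_*\ \text{ if }\theta<\rho^2,\qquad d_{\rm att}=n^{\kappa-\epsilon}\ \text{ otherwise}.$$
No algorithm below depends on $\epsilon$.

**Problem statement.** We wish to estimate $\beta$ and predict $y_0$. The *excess risk* of a predictor $\hat y$ is
$$\mathbb E(y_0-\hat y)^2-\sigma_\varepsilon^2=\mathbb E(x_0^\top\beta-\hat y)^2.$$
As in LLA, our upper bounds condition on the training data. Since $x_0\mid z_0\sim N(\rho z_0,vI_d)$, the best excess risk without the graph is $v\|\beta\|^2$.

We take $t$ as known, as LLA do. Their screening rule also uses $\sigma_x^2$. We treat all variances as unknown, because with $\sigma_x^2$ known one can estimate $\beta$ without the graph.

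## 4 Main results

### 4.1 Estimation algorithm through attention-based instruments

Choose disjoint blocks $I_1,\dots,I_4\subset[n]$ of size $m=\lfloor n/4\rfloor$. For a unit query $e$, a threshold $\tau$ and a set of nodes $K\not\ni i$, define the message
$$M_i(e,\tau;K)=P_e\sum_{j\in K}A_{ij}\,\mathbf 1\{e^\top z_j\ge\tau\}\,z_j .\tag{2}$$
We shall use $\tau\approx a_*\sigma t$, where
$$a_*(\rho,\theta)=\begin{cases}(\rho+\sqrt\theta)/2,&\theta\le\rho^2,\\[2pt] \min\Big\{\dfrac{1-\sqrt{(1-\theta)(1-\rho^2)}}{\rho},\ \dfrac{2\rho}{1+\rho^2}\Big\},&\theta\ge\rho^2.\end{cases}$$
This function is continuous and takes values in $(0,1)$. Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^d$. The following two numbers depend only on $t$ and $d$:
$$q=\mathbb EH_{12}=\mathbb E\,\Phi^c(t\sqrt d/\chi),\qquad \mu=\sigma_x^{-2}\,\mathbb E[H_{12}\,x_1^\top x_2]=\mathbb E\big[\chi\,\varphi(t\sqrt d/\chi)\big].$$

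**Algorithm 1 (estimation of $\beta$).**

1. *Pilot.* With $\langle\cdot\rangle$ the average over pairs in $I_1$, compute
$$\hat\sigma^2=\frac1{md}\sum_{i\in I_1}\|z_i\|^2,\qquad \hat\sigma_x^2=\frac{(1-q)\,\langle A_{ij}z_i^\top z_j\rangle}{\mu\,\langle1-A_{ij}\rangle},\qquad G=\frac1m\sum_{i\in I_1}y_iz_i .$$
Set $\hat\rho=\hat\sigma_x^2/\hat\sigma^2$, $\tilde\beta=G/\hat\sigma_x^2$ and $b=\bar G$.
2. *Threshold.* Define $\hat\gamma$ by letting $n^{\hat\gamma}$ be one plus the median degree of the graph induced on $I_1$. Set $\hat\theta=(\hat\gamma-\alpha)_+/(1-\alpha)$ and $\hat\tau=a_*(\hat\rho,\hat\theta)\,\hat\sigma t$.
3. *Instruments.* For $i\in I_2$, set $\psi_i=\operatorname{sgn}\big(b^\top M_i(\overline{P_bz_i},\hat\tau;I_3)\big)$.
4. *Output.* Return
$$\hat\beta=\frac{\sum_{i\in I_2}\psi_iy_i}{\sum_{i\in I_2}\psi_i\,b^\top z_i}\;b.\tag{3}$$

Our algorithms return zero if a denominator vanishes or $\hat\rho\notin(0,1)$. This has vanishing probability under the hypotheses below. Apart from the one-dimensional integrals $q$ and $\mu$, the cost is $O(d)$ operations per node and per edge.

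### 4.2 Estimation guarantees for $\beta$

The pilot alone is consistent at every contamination level.

**Theorem 4.1.** *For all $\alpha,\gamma\in(0,1)$ and $1\le d\le n$,*
$$\|\tilde\beta-\beta\|=O_{\mathbb P}\big(\sqrt{d/n}+n^{-\alpha/2}\log n\big).$$
*If $d\ge\log^4n$, the second term can be replaced by $n^{(\gamma-1)/2-\alpha}$.*

Attention removes the second term.

**Theorem 4.2.** *If $1\ll d\ll d_{\rm att}$, then $\|\hat\beta-\beta\|=O_{\mathbb P}(\sqrt{d/n})$.*

The signal-to-noise condition of LLA reads $\theta<\rho^2/2$, so Theorem 4.2 covers their whole parameter range. For a concrete comparison, take $\alpha=0.72$ and $\rho=1/2$, as in their first simulation. Their theorem needs $\gamma<0.755$ and $d\ll n^{1/3}$. Ours allows $d\ll n^{0.72}\sqrt{\log n}$ when $\gamma<0.79$, and $d\le n^{0.55}$ for every $\gamma<1$.

### 4.3 Prediction algorithm and MSE guarantee

**Algorithm 2 (prediction of $y_0$).** Run Algorithm 1 and put $\hat v=\hat\sigma_x^2(1-\hat\rho)$. With $M_0=M_0(\bar z_0,\hat\tau;I_4)$, form the proxy
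$$\lambda_0=\hat\rho\,z_0+\sqrt{\hat vd}\;\bar M_0,$$
and return $\hat y=\lambda_0^\top\hat\beta$.

Let $\mathcal T$ denote the features, responses and edges inside $I_1\cup I_2\cup I_3$, together with any randomness used to process them.

**Theorem 4.3.** *If $1\ll d\ll d_{\rm att}$, then both $d^{-1}\mathbb E[\|\lambda_0-x_0\|^2\mid\mathcal T]$ and $\mathbb E[(y_0-\hat y)^2\mid\mathcal T]-\sigma_\varepsilon^2$ are*
$$O_{\mathbb P}\Big(\frac1d+\frac d{d_{\rm att}}\Big)=o_{\mathbb P}(1).$$

### 4.4 Guarantees under arbitrary contamination

When $\theta>\rho^2$ we have $\kappa<\alpha$, and $\kappa$ can even be negative. This loss is not statistically necessary.

To *clean* a set of nodes $V$, draw vectors $(u_i')_{i\in V}$ from the density proportional to
$$\exp\Big(-\frac12\sum_{i\in V}\|u'_i\|^2\Big)\prod_{\{i,j\}\subset V:\ H'_{ij}=1}\frac{A_{ij}}p,\qquad H'_{ij}=\mathbf 1\{u_i'^\top u_j'\ge t\sqrt d\},\tag{4}$$
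and keep the graph $H'$. This step uses only $A$, $d$, $t$ and $p$.

**Algorithm 3 (regression after cleaning).**

1. Run the pilot step. Clean $I_2\cup I_3$ and, separately, $I_4\cup\{0\}$.
2. Put $M_i'=\sum_{j\in I_3}H'_{ij}z_j$ for $i\in I_2$, and $M'_0=\sum_{j\in I_4}H'_{0j}z_j$.
3. Define $\hat\beta'$ by (3) with $\psi_i=\operatorname{sgn}(b^\top M'_i)$. Put $\lambda_0'=\hat\sigma_x\sqrt d\,\bar M_0'$ and $\hat y'=\lambda_0'^\top\hat\beta'$.

**Theorem 4.4.** *Let $\alpha,\gamma\in(0,1)$ and the variances be arbitrary. If $1\ll d\ll d_*$, then*
$$\|\hat\beta'-\beta\|=O_{\mathbb P}(\sqrt{d/n}),\qquad \mathbb E[(y_0-\hat y')^2\mid\mathcal T]\xrightarrow{\mathbb P}\sigma_\varepsilon^2 .$$

Unlike Algorithms 1 and 2, this procedure needs $p$, and we do not know how to sample from (4) in polynomial time.

### 4.5 Lower bounds for arbitrary procedures

**Theorem 4.5.**

*(a) For all $n$ and $d$, every estimator $\check\beta$ satisfies*
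$$\sup_{\|\beta\|\le1}\mathbb P\big(\|\check\beta-\beta\|\ge c\sqrt{\min\{d/n,1\}}\big)\ge1/8.$$

*(b) If $d\ge\log^4n$, every predictor, even one that knows $\beta$ and all the parameters, has excess risk at least $v\|\beta\|^2\exp(-Cd_*/d)$.*

In particular, the graph is asymptotically useless for prediction when $d\gg d_*$. Combining the upper and lower bounds gives the characterization.

**Corollary 4.6.** *Let $d\to\infty$, with $\alpha,\gamma\in(0,1)$ and the variances arbitrary.*

1. *An estimator that is consistent uniformly over $\|\beta\|\le1$ exists if and only if $d\ll n$.*
2. *If $\liminf\|\beta\|>0$, a predictor with $\hat y-x_0^\top\beta\to0$ in probability exists if and only if $d\ll n^\alpha\sqrt{\log n}$.*
3. *The minimax estimation rate, in probability, is $\sqrt{d/n}$ whenever $d\ll d_*$. If $\gamma\le3\alpha$, this holds for all $d\le n$.*

### 4.6 Lower bound for a single attention layer

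Fix $K\subset[n]$ and let $N_0=\{j\in K:A_{0j}=1\}$. A *$k$-head attention layer* at node $0$ consists of:

- queries $e_1,\dots,e_k\in\mathbb R^d$, which are functions of $z_0$;
- weights $w_{lj}$ for $l\le k$ and $j\in N_0$, which are functions of $z_0$, $N_0$ and all the scores $(e_l^\top z_j)_{l\le k,\,j\in N_0}$;
- a readout, which is a function of $z_0$, $N_0$, the scores and the $k$ messages $\sum_{j\in N_0}w_{lj}z_j$.

All these maps are arbitrary measurable functions. They may depend on the model parameters and on independent training data. The class includes softmax dot-product attention, the original additive attention, the proxy of LLA ($k=2$) and our $\lambda_0$ ($k=1$).

**Theorem 4.7.** *Suppose $d\ge n^{\kappa+\epsilon}$ and $1\le k\ll d/\log n$. The output $\lambda\in\mathbb R^d$ of any $k$-head attention layer satisfies*
$$d^{-1}\,\mathbb E\|\lambda-x_0\|^2\ge v-o(1).$$
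*If the queries and weights do not depend on the direction of $\beta$, then any scalar readout, even one that knows $\beta$, has excess risk at least $(v-o(1))\|\beta\|^2$ on average over that direction.*

The graph-free proxy $\rho z_0$ already has normalized error $v$. So for $\kappa>0$, the best normalized error of one attention layer jumps from $0$ to the graph-free value at $d=n^{\kappa+o(1)}$.

## 5 Discussion

ER contamination with any $\gamma<1$ changes neither statistical threshold. It does affect attention. One layer reaches the optimal dimension when $\theta<\rho^2$, and misses it by a power of $n$ when $\theta>\rho^2$.

Theorem 4.7 says nothing about deep networks or general polynomial-time algorithms. Whether they can attain the oracle risk for $n^{\kappa+\epsilon}\le d\ll d_*$ remains open. We have also not determined the optimal rate at which the excess prediction risk vanishes.

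## References

- Bramoullé, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. *J. Econometrics* 150.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- Fernandez V, M. and Zhu, Y. (2026). Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
- Fountoulakis, K., Levi, A., Yang, S., Baranwal, A. and Jagannath, A. (2022). Graph attention retrospective. arXiv:2202.13060.
- Kahle, M., Tian, M. and Wang, Y. (2018). Local cliques in ER-perturbed random geometric graphs. arXiv:1810.08383.
- Laha, S., Liu, S. and Austern, M. (2026). Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239.
- Li, S. and Schramm, T. (2023). Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979.
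- Liu, S. and Rácz, M. (2021). Phase transition in noisy high-dimensional random geometric graphs. arXiv:2103.15249.
- Ma, Z., Zhang, Q., Zhou, B., Zhang, Y., Hu, S. and Wang, Z. (2024). Graph attention is not always beneficial. arXiv:2412.15496.
- Mao, C., Wein, A. and Zhang, S. (2024). Information-theoretic thresholds for planted dense cycles. arXiv:2402.00305.
- Mao, C. and Zhang, S. (2024). Impossibility of latent inner product recovery via rate distortion. arXiv:2407.11932.
- Parthasarathy, S., Sivakoff, D., Tian, M. and Wang, Y. (2017). A quest to unravel the metric structure behind perturbed networks. arXiv:1703.05475.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Veličković, P., Cucurull, G., Casanova, A., Romero, A., Liò, P. and Bengio, Y. (2018). Graph attention networks. *ICLR*.
- Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.* 11.
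- Zhai, S. (2026). Exclusive self attention. arXiv:2603.09078.

---

## Appendix A. Notations and standard facts

Put $u_i=x_i/\sigma_x$ and $T_i=t\sqrt d/\|u_i\|$, so that $H_{ij}=\mathbf 1\{\bar x_i^\top u_j\ge T_i\}$. Put $L=t^2/2$. Then $ne^{-L}=n^\alpha$, and $p\le e^{-(1-\theta)L}$ with equality when $\gamma\ge\alpha$. Let $\mathcal P$ denote the data inside $I_1$.

**(F1)** For real $w$, we have $\Phi^c(w)\le e^{-w_+^2/2}$ and $w\le\varphi(w)/\Phi^c(w)\le w_++1$. Consequently $\log\Phi^c(w)=-w_+^2/2+O(\log(2+w_+))$, and $\Phi^c(w-h)\le\Phi^c(w)e^{h(w_++1)}$ for $h\ge0$.

**(F2)** For $0<\delta<1$, $\mathbb P(|\chi^2/d-1|>\delta)\le2e^{-d\delta^2/8}$. If $d\ge\log^4n$, take $\delta=1/\log n$. Outside an event of probability at most $2e^{-(\log n)^2/8}$ we then have $T_i^2=t^2+O(1)$, so
$$\varphi(T_i)\asymp n^{\alpha-1},\qquad \Phi^c(T_i)\asymp n^{\alpha-1}/t.$$
In particular $q\asymp n^{\alpha-1}/t$ for such $d$.

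**(F3)** If $d\to\infty$, then $T_i/t\to1$ in probability, so $n\Phi^c(T_i)=n^{\alpha+o_{\mathbb P}(1)}$. If also $d\ll d_*$, then $d/\big(n\Phi^c(T_i)\log n\big)\to0$ in probability. For $d<\log^4n$ this follows from the first statement, and otherwise from (F2).

**(F4)** For $w'\ne0$, $\|\bar w-\bar w'\|\le2\|w-w'\|/\|w'\|$.

**(F5)** If the law of $w\in\mathbb R^d$ is orthogonally invariant and $b$ is fixed, then $\mathbb E(b^\top w)^2=\|b\|^2\,\mathbb E\|w\|^2/d$.

## Appendix B. Key results

This appendix proves the theorems. The lemmas they rely on are proved in Appendices C–E.

### Proof of Theorem 4.1

The terms of $G$ are i.i.d. with mean $\sigma_x^2\beta$, and $\mathbb E[y_1^2\|z_1\|^2]=O(d)$. Therefore
$$\|G/\sigma_x^2-\beta\|=O_{\mathbb P}(\sqrt{d/n}).\tag{5}$$
Lemma C.1 bounds the effect of replacing $\sigma_x^2$ by $\hat\sigma_x^2$, and gives both claims. ∎

### Proof of Theorem 4.2

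We check the two hypotheses of Lemma C.5. Given $\mathcal P$, the instruments are functions of $(x_i,P_b\eta_i)_{i\in I_2}$, of $(x_j,\eta_j)_{j\in I_3}$, and of the ER edges between these blocks. Hence they are independent of $(\varepsilon_i,b^\top\eta_i)_{i\in I_2}$.

By Lemma C.1, $\hat\tau/(\sigma t)\to a_*$ in probability. Lemma C.4(b), applied conditionally on $\mathcal P$, then gives the second hypothesis. ∎

### Proof of Theorem 4.3

Write $\mathrm{err}=1/d+d/d_{\rm att}$. Decompose $x_0=\rho z_0+\xi$, where $\xi\sim N(0,vI_d)$ is independent of $z_0$. Let $e=\bar z_0$ and $\nu=\overline{P_ex_0}=\overline{P_e\xi}$. Since $\|P_e\xi\|^2/v$ is chi-squared with $d-1$ degrees of freedom,
$$\mathbb E\|\xi-\sqrt{vd}\,\nu\|^2=v+\mathbb E\big(\|P_e\xi\|-\sqrt{vd}\big)^2=O(1).$$
The variables on $I_4\cup\{0\}$ are independent of $\mathcal T$, so
$$\frac1d\,\mathbb E[\|\lambda_0-x_0\|^2\mid\mathcal T]\le C\Big((\hat\rho-\rho)^2+(\sqrt{\hat v}-\sqrt v)^2+\frac1d+\mathbb E[\|\bar M_0-\nu\|^2\mid\mathcal T]\Big).$$
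The first two terms are $O_{\mathbb P}(n^{-\alpha}\log^2n)$ by Lemma C.1. This is negligible because $\mathrm{err}\ge2d_*^{-1/2}$. The last term is $O_{\mathbb P}(\mathrm{err})$ by Lemma C.4(a). This proves the first claim.

Applying one orthogonal map to all $x_j,\eta_j$ with $j\in I_4\cup\{0\}$ preserves their law and the edges among them. It applies the same map to $\lambda_0-x_0$. Thus (F5) gives
$$\mathbb E[(\lambda_0^\top\hat\beta-x_0^\top\beta)^2\mid\mathcal T]\le2\sigma_x^2\|\hat\beta-\beta\|^2+\frac{2\|\hat\beta\|^2}d\,\mathbb E[\|\lambda_0-x_0\|^2\mid\mathcal T].\tag{6}$$
Theorem 4.2 and $d/n=O(\mathrm{err})$ finish the proof. ∎

### Proof of Theorem 4.4

For $i\in I_2\cup\{0\}$, Lemma D.2 gives $\mathbb E\|\bar M'_i-\bar x_i\|^2\to0$. The graph $H'$ is generated from $A$ and independent randomness, and $A$ is unchanged when all covariates and noises are rotated together. So $\bar M_i'-\bar x_i$ has an orthogonally invariant law. The pair $(M_i',x_i)$ is also independent of $\mathcal P$.

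By (F5), $\sqrt d\,b^\top(\bar M_i'-\bar x_i)\to0$ in $L_2$, uniformly over unit vectors $b$. Meanwhile $\sqrt d\,b^\top\bar x_i$ converges in law to $N(0,1)$. Hence $\psi_i=\operatorname{sgn}(b^\top x_i)$ with conditional probability tending to one. Given $\mathcal P$, the instruments do not involve $(\eta_i,\varepsilon_i)_{i\in I_2}$. Lemma C.5 now gives the estimation rate.

For prediction,
$$\frac{\|\lambda_0'-x_0\|}{\sqrt d}\le|\hat\sigma_x-\sigma_x|+\sigma_x\|\bar M'_0-\bar x_0\|+\Big|\sigma_x-\frac{\|x_0\|}{\sqrt d}\Big|.$$
The conditional second moment of the right side given $\mathcal T$ tends to zero in probability. Inequality (6) holds for $\lambda_0'$ and $\hat\beta'$ by the same invariance, and the claim follows. ∎

### Proof of Theorem 4.5

(a) We use Assouad's hypercube method. Reveal all the $x_i$, and draw $\beta$ uniformly from $\{\pm h\}^d$, where
$$h^2=\frac{\min\{1,\ \sigma_\varepsilon^2/(4\sigma_x^2)\}}{\max\{n,d\}}.$$
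Then $\|\beta\|\le1$. Given the $x_i$, only the responses depend on $\beta$. Two neighbouring vertices of the cube give laws with Kullback–Leibler divergence $2nh^2\sigma_x^2/\sigma_\varepsilon^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Every estimator therefore gets each sign wrong with probability at least $1/4$. So with probability at least $1/8$ it gets at least $d/8$ signs wrong, and then $\|\check\beta-\beta\|^2\ge h^2d/8$.

(b) Reveal $\mathcal O=(z_0,(x_j,H_{0j})_{j\in[n]})$, together with $B$ and $(\eta_j,\varepsilon_j)_{j\in[n]}$. These determine the observed data. The variables $B,\eta_j,\varepsilon_j$ are independent of $(x_0,\mathcal O)$, so the best predictor is $\beta^\top\mathbb E[x_0\mid\mathcal O]$.

By orthogonal invariance, $x_0-\mathbb E[x_0\mid\mathcal O]$ has covariance $\Delta I_d$ for some $\Delta$. The best excess risk is thus $\Delta\|\beta\|^2$. Let $\mathsf h$ denote differential entropy and $h_{\rm b}$ binary entropy. Gaussians maximize entropy for a given covariance, so
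$$\frac d2\log(2\pi e\Delta)\ \ge\ \mathsf h(x_0\mid\mathcal O)\ \ge\ \mathsf h\big(x_0\mid z_0,(x_j)_{j\in[n]}\big)-nh_{\rm b}(q)\ =\ \frac d2\log(2\pi ev)-nh_{\rm b}(q).$$
By (F2), $nh_{\rm b}(q)=O(d_*)$. Hence $\Delta\ge v\exp(-Cd_*/d)$. ∎

### Proof of Corollary 4.6

Our upper bounds hold along every bounded sequence of coefficients, and so hold uniformly over the unit ball. Part 1 follows from Theorems 4.1 and 4.5(a).

Sufficiency in part 2 follows from Theorem 4.4 and the conditional Markov inequality. For necessity, suppose $\hat y-x_0^\top\beta\to0$ in probability, and clip $\hat y$ to $[-R,R]$. By bounded convergence, the limiting excess risk of the clipped predictor is at most $\sup_n\mathbb E(|x_0^\top\beta|-R)_+^2$. This is arbitrarily small for large $R$. Theorem 4.5(b) then excludes any subsequence on which $d/d_*$ is bounded below.

The first statement of part 3 follows from Theorems 4.4 and 4.5(a). If $\gamma\le3\alpha$, use Theorem 4.4 for $d\le n^\alpha$. For $d>n^\alpha$ use Theorem 4.1, noting that $n^{\gamma-1-2\alpha}\le d/n$. ∎

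### Proof of Theorem 4.7

Condition on any training data. Choose, as a function of $z_0$, a $(k+1)$-dimensional subspace $\mathcal V$ containing $z_0$ and the queries. A superscript $\perp$ denotes projection onto $\mathcal V^\perp$. Let $\mathcal G$ be generated by $z_0$ and $(z_j-z_j^\perp,A_{0j})_{j\in K}$. The weights are $\mathcal G$-measurable.

Choose a $\mathcal G$-measurable matrix $W$ with $k'\le k$ orthonormal rows that span the weight vectors in $\mathbb R^{N_0}$. Let $\Xi$ be the matrix with rows $\sum_jW_{lj}z_j^\perp$, and let $\mathcal L\subset\mathcal V^\perp$ be its row space. Every readout is a function of $(\mathcal G,\Xi)$.

*Step 1: nothing is learned outside $\mathcal V+\mathcal L$.* Given $z_0$, apply an orthogonal map $O$ that fixes $\mathcal V$ pointwise to all covariates and noises. This preserves their conditional law and the variables generating $\mathcal G$. So, given $\mathcal G$,
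$$(x_0^\perp,\Xi)\overset d=(Ox_0^\perp,\ \Xi O^\top).$$
Let $R_\Xi$ be the reflection that fixes $\mathcal V+\mathcal L$ and negates its orthogonal complement. Take $O$ Haar distributed among the maps fixing $\mathcal V$. Conditionally on everything else, $OR_\Xi$ is also Haar. Moreover $OR_\Xi=R_{\Xi O^\top}O$ and $\Xi R_\Xi=\Xi$. It follows that $(x_0^\perp,\Xi)\overset d=(R_\Xi x_0^\perp,\Xi)$ given $\mathcal G$.

The component of $x_0$ orthogonal to $\mathcal V+\mathcal L$ therefore has mean zero given $(\mathcal G,\Xi)$. With $\nu=\overline{x_0^\perp}$ and $\Pi_{\mathcal L}$ the projection onto $\mathcal L$, this gives
$$\mathbb E\big\|x_0-\mathbb E[x_0\mid\mathcal G,\Xi]\big\|^2\ge\mathbb E\big[\|x_0^\perp\|^2\,(1-\|\Pi_{\mathcal L}\nu\|^2)\big].\tag{7}$$
Here $\|x_0^\perp\|^2/v$ is chi-squared with $d-k-1$ degrees of freedom.

*Step 2: $\mathcal L$ is almost orthogonal to $\nu$.* Let $e$ be the direction of $x_0-x_0^\perp$, so that $\nu=\overline{P_ex_0}$. We have
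$$(e^\top\bar x_0)^2=1-\frac{\|x_0^\perp\|^2}{\|x_0\|^2}\xrightarrow{\mathbb P}1-\frac v{\sigma_x^2}=\rho.$$
Condition on $(x_0,z_0)$ and use the coordinates $(s_j,g_j,h_j)$ defined in (8) below. Their parameter $r$ tends to $\rho$ in probability.

Assume $k'\ge1$, since otherwise $\mathcal L=\{0\}$. In an orthonormal basis of $\mathcal V^\perp$ that starts with $\nu$, we have $\Xi/\sigma=[\,Wh,\ \Gamma\,]$, where $h=(h_j)_{j\in N_0}$. The coordinates of $z_j^\perp$ orthogonal to $\nu$ are independent of $\mathcal G$, and $W$ has orthonormal rows. So given $\mathcal G$, the matrix $\Gamma$ is a $k'\times(d-k-2)$ standard Gaussian matrix.

By Davidson and Szarek (2001, Theorem II.13), its least singular value is at least $\sqrt{d-k-2}-\sqrt{k'}-w$ with probability at least $1-e^{-w^2/2}$. Hence, with probability tending to one,
$$\|\Pi_{\mathcal L}\nu\|^2=\sup_{a\ne0}\frac{(a^\top Wh)^2}{(a^\top Wh)^2+\|\Gamma^\top a\|^2}\le\frac{2\|Wh\|^2}d .$$

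Let $\tilde h_j=h_j\mathbf 1\{h_j^2\le4\log n\}$. By a union bound, $\tilde h=h$ with probability $1-O(1/n)$. Given $(x_0,\mathcal G)$, the $\tilde h_j$ are independent with variance at most $4\log n$.

Put $\pi(s)=\mathbb P(H_{0j}=1\mid s_j=s)$. Since $\tilde h_j$ is symmetric and independent of $s_j$,
$$\big|\mathbb E[\tilde h_jA_{0j}\mid s_j]\big|=(1-p)\,\big|\mathbb E[\tilde h_jH_{0j}\mid s_j]\big|\le2\sqrt{\log n}\;\pi(s_j).$$
Also $\mathbb P(A_{0j}=1\mid s_j)\ge\max\{p,\pi(s_j)\}$. Split $\tilde h$ into its conditional mean and its fluctuation, and use the orthonormality of the rows of $W$. Still conditionally on $(x_0,z_0)$,
$$\mathbb E\|W\tilde h\|^2\le4k\log n+\sum_{j\in K}\mathbb E\Big[A_{0j}\,\mathbb E[\tilde h_j\mid s_j,A_{0j}=1]^2\Big]\le4\log n\,\Big(k+n\,\mathbb E\min\{\pi(s),\pi(s)^2/p\}\Big).$$
Lemma E.1 now gives $\|\Pi_{\mathcal L}\nu\|^2=O_{\mathbb P}\big((k+n^{\kappa+\epsilon/2})\log n/d\big)=o_{\mathbb P}(1)$.

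*Step 3: conclusion.* The right side of (7) is thus $(v-o(1))d$, which proves the first claim. The best scalar readout is $\beta^\top\mathbb E[x_0\mid\mathcal G,\Xi]$. Its excess risk, averaged over the direction of $\beta$, equals $\|\beta\|^2/d$ times the left side of (7). ∎

## Appendix C. Lemmas required for Theorems 4.1–4.3

### C.1 The pilot

**Lemma C.1.** *For every $d\ge1$, $\hat\sigma^2=\sigma^2+O_{\mathbb P}(n^{-1/2})$ and $\hat\sigma_x^2=\sigma_x^2+O_{\mathbb P}(n^{-\alpha/2}\log n)$. If $d\ge\log^4n$, the latter error is $O_{\mathbb P}(n^{-1/2}+n^{(\gamma-1)/2-\alpha})$. If $d\to\infty$, then $\hat\tau/(\sigma t)\to a_*$ in probability.*

*Proof.* The first claim is Chebyshev's inequality. Terms indexed by disjoint pairs are independent, so $\langle1-A_{ij}\rangle=(1-p)(1-q)+O_{\mathbb P}(n^{-1/2})$, where $q\le1/2$. Next write
$$A_{ij}z_i^\top z_j=B_{ij}z_i^\top z_j+f_{ij},\qquad f_{ij}=(1-B_{ij})H_{ij}z_i^\top z_j.$$
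The first term has mean zero and the second has mean $(1-p)\sigma_x^2\mu$. It remains to bound the variances of their averages relative to $\mu^2$.

Since $\mathbb P(\chi^2\ge d)\ge c$ for all $d$, we have $q\ge cn^{\alpha-1}/t$. Hence $\mu\ge qt\sqrt d\ge c\sqrt d\,n^{\alpha-1}$. The variables $B_{ij}z_i^\top z_j$ are uncorrelated, each with variance $p\sigma^4d$. Their average contributes $O(n^{\gamma-1-2\alpha})$ to the relative variance.

The variable $z_1^\top z_2/\sqrt d$ is sub-exponential uniformly in $d$. Truncating it at $C\log n$ gives
$$\mathbb Ef_{12}^2\le Cd\,(q\log^2n+n^{-2})\le C\mu^2n^{1-\alpha}\log^2n.$$
Furthermore,
$$\operatorname{Var}\langle f_{ij}\rangle\le C\big(n^{-2}\,\mathbb Ef_{12}^2+n^{-1}\operatorname{Cov}(f_{12},f_{13})\big).$$
Bounding the covariance by $\mathbb Ef_{12}^2$ proves the general estimate.

The covariance equals the variance of $\mathbb E[f_{12}\mid x_1,z_1]=(1-p)\sigma_x\varphi(T_1)\,z_1^\top\bar x_1$. If $d\ge\log^4n$, this variance is $O(dn^{2\alpha-2})=O(\mu^2)$, by (F2) and Cauchy–Schwarz on the exceptional event. This proves the refined estimate.

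Finally, given $x_i$, the degree of $i$ in $I_1$ is binomial with parameters $m-1$ and $p+(1-p)\Phi^c(T_i)$. By (F3) it equals $n^{\max\{\alpha,\gamma\}+o_{\mathbb P}(1)}$. Markov's inequality, applied to the fraction of exceptional nodes, gives the same for the median. So $\hat\theta\to\theta$ in probability, and the continuity of $a_*$ finishes the proof. ∎

### C.2 Optimizing the threshold

Define
$$J(a)=\frac{(a-\rho)_+^2}{1-\rho^2},\qquad F(a)=\frac{(1-\rho a)_+^2}{1-\rho^2},\qquad \ell(a)=\max\{J(a),\ \theta+2J(a)-a^2\}.$$

**Lemma C.2.** *We have $\min_{[0,1]}\ell=\ell(a_*)=\ell_*<1$. For every real $a$,*
$$a^2+\max\{F(a),\,2F(a)-1+\theta\}\ge1+\ell_*.$$

*Proof.* Expanding the squares shows that $a^2+F(a)=1+J(a)$ on $[\rho,1/\rho]$. The functions $a^2+F(a)$ and $a^2+2F(a)$ are convex on $\mathbb R$. Their minimizers are $\rho$ and $a_2=2\rho/(1+\rho^2)\in(\rho,1)$ respectively.

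If $\theta\le\rho^2$, the nonnegative function $\ell$ vanishes on $[\sqrt\theta,\rho]$, which contains $a_*$.

If $\theta>\rho^2$, then $\ell$ decreases on $[0,\rho]$. On $[\rho,1]$, the second term in its definition is the larger one exactly when $F(a)\ge1-\theta$. This means $a\le a_1$, where $a_1=\big(1-\sqrt{(1-\theta)(1-\rho^2)}\big)/\rho>\rho$. The second term equals $\theta-2+a^2+2F(a)$, and the first term $J$ is increasing. So the minimum is at $\min\{a_1,a_2\}=a_*$.

Since $F(a_2)=1-\theta_2$, we have $a_1\le a_2$ exactly when $\theta\le\theta_2$. Evaluating $J(a_1)$ and $\theta+2J(a_2)-a_2^2$ gives the two nonzero cases of (1). In all cases $\ell_*\le\ell(0)=\theta<1$.

For the last claim, the left side is a maximum of two convex functions whose minimizers lie in $[\rho,1]$. It is therefore minimized on that interval, where it equals $1+\ell(a)$. ∎

### C.3 One attention head

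Fix $x_i$, a unit vector $e$ not parallel to $x_i$, a threshold $\tau$, and a set $K\not\ni i$. Put
$$T=T_i,\qquad S=\tau/\sigma,\qquad r=\sqrt\rho\;e^\top\bar x_i,\qquad r'=\sqrt{\rho-r^2},\qquad \nu=\overline{P_ex_i}.$$
For $j\in K$ define
$$s_j=e^\top z_j/\sigma,\qquad g_j=\bar x_i^\top u_j,\qquad h_j=\nu^\top z_j/\sigma.\tag{8}$$
These are jointly Gaussian with unit variances and
$$\operatorname{Cov}(s_j,g_j)=r,\qquad\operatorname{Cov}(h_j,g_j)=r',\qquad\operatorname{Cov}(s_j,h_j)=0.$$
Also $H_{ij}=\mathbf 1\{g_j\ge T\}$. Because $\bar x_i$ lies in the span of $e$ and $\nu$, the other $d-2$ coordinates of $z_j$ are independent of $(s_j,g_j,h_j,B_{ij})$. Finally put
$$w_0=\frac{S-rT}{\sqrt{1-r^2}},\qquad\omega=\Phi^c(w_0)=\mathbb P(s_j\ge S\mid g_j=T).$$

**Lemma C.3.** *There is $\delta_0>0$ with the following property. If $|K|=m$, $|T/t-1|\le\delta_0$, $|r-\rho|\le\delta_0$ and $0\le S\le(1+\delta_0)t$, then for large $n$ the message $M=M_i(e,\tau;K)$ satisfies*
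$$\mathbb E\|\bar M-\nu\|^2\le C(d+\log n)\left[\frac1{nt\,\varphi(T)\,\omega}+\frac{p\,\Phi^c(S)}{n\,\varphi(T)^2\omega^2}\right].\tag{9}$$

*Proof.* The message is a sum of $m$ i.i.d. vectors, so we drop the index $j$.

*Mean.* Only the $\nu$-coordinate can have nonzero mean. Averaging over $B$ replaces $A$ by $p+(1-p)H$. The term $p$ contributes nothing, since $h$ is independent of $s$.

Write $g=rs+\sqrt{1-r^2}\,g_0$ with $g_0$ standard normal and independent of $s$. Then $\mathbb E[h\mid s,g_0]=r'g_0/\sqrt{1-r^2}$. Using $\mathbb E[g_0\mathbf 1\{g_0\ge w\}]=\varphi(w)$, we get
$$\mathbb E[hH\mathbf 1\{s\ge S\}]=r'\int_S^\infty\frac{\varphi(s)}{\sqrt{1-r^2}}\,\varphi\Big(\frac{T-rs}{\sqrt{1-r^2}}\Big)\,ds=r'\varphi(T)\,\omega.$$
The last equality holds because the integrand is the joint density of $(s,g)$ at $(s,T)$. Thus
$$\mathbb EM=\sigma m(1-p)\,r'\varphi(T)\,\omega\;\nu,$$
and $r'\ge c$ when $\delta_0$ is small.

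*Variance.* Let $Q=\mathbb P(g\ge T,\,s\ge S)$. Then
$$\frac{\mathbb E\|M-\mathbb EM\|^2}{\sigma^2m}\le\mathbb E\big[A\mathbf 1\{s\ge S\}(d+h^2)\big]\le(d+8\log n)\big(Q+p\Phi^c(S)\big)+\mathbb E\big[h^2\mathbf 1\{h^2>8\log n\}\big].$$
The last term is $O(n^{-4}\log n)$. It can be absorbed, because $p\Phi^c(S)\ge n^{-3}$ for $\delta_0\le1/3$. By (F1),
$$Q=\int_0^\infty\varphi(T+w)\,\Phi^c\Big(w_0-\frac{rw}{\sqrt{1-r^2}}\Big)dw\le\varphi(T)\,\omega\int_0^\infty\exp\Big\{-w\Big[T-\frac{r((w_0)_++1)}{\sqrt{1-r^2}}\Big]\Big\}\,dw.$$
The square bracket equals $\min\{T,(T-rS)/(1-r^2)\}-O(1)$, which is at least $ct$ for small $\delta_0$. Hence $Q\le C\varphi(T)\omega/t$. Now apply (F4) with $w'=\mathbb EM$. ∎

**Lemma C.4.** *Suppose $1\ll d\ll d_{\rm att}$ and $|K|=m$. There is $\delta>0$ such that the following hold uniformly over unit vectors $b$ and thresholds with $|\tau/(\sigma t)-a_*|\le\delta$. Expectations now include $(x_i,z_i)$.*

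*(a) For $e=\bar z_i$ or $e=\overline{P_bz_i}$, we have $\mathbb E\|\bar M-\nu\|^2=O(1/d+d/d_{\rm att})$.*

*(b) For $e=\overline{P_bz_i}$, we have $\mathbb P\big(\operatorname{sgn}(b^\top M)\ne\operatorname{sgn}(b^\top x_i)\big)\to0$.*

*Proof.* (a) For either query, $T/t$ and $r$ are continuous functions of averages of $d$ or $d-1$ i.i.d. variables with finite variance. Their limits are $1$ and $\rho$. By Chebyshev's inequality, both are within $\delta$ of their limits outside an event of probability $O(1/d)$. On that exceptional event we use $\|\bar M-\nu\|\le2$.

Otherwise Lemma C.3 applies. By (F1), up to factors $n^{O(\delta)+o(1)}$,
$$\varphi(T)=e^{-L},\qquad\omega=e^{-J(a_*)L},\qquad\Phi^c(S)=e^{-a_*^2L}.$$
Up to such factors, the two terms in the bracket of (9) are therefore at most
$$n^{-\alpha}e^{J(a_*)L}\qquad\text{and}\qquad n^{-\alpha}e^{(\theta+2J(a_*)-a_*^2)L}.\tag{10}$$
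By Lemma C.2, the right side of (9) is at most $d\,n^{-\kappa+O(\delta)+o(1)}$. For small $\delta$ this proves (a) when $\theta\ge\rho^2$. It also proves (a) when $\theta<\rho^2$ and $d<\log^4n$, since the bound is then $O(1/d)$.

Now let $\theta<\rho^2$ and $d\ge\log^4n$. Then $\sqrt\theta<a_*<\rho$. For small $\delta$ we have $S\le rT$, so $\omega\ge1/2$. By (F2), the first term in the bracket is $O(1/d_*)$ outside an event of probability $O(1/n)$. By (10), the second term is at most $n^{-\alpha-c}$. This completes (a).

(b) Condition on $(x_i,e)$. The vector $\bar M-\nu$ is orthogonal to $e$, and its law is invariant under orthogonal maps that fix $e$ and $\nu$. Hence
$$\mathbb E\big(b^\top(\bar M-\nu)\big)^2\le\Big((b^\top\nu)^2+\frac1{d-2}\Big)\,\mathbb E\|\bar M-\nu\|^2.$$
Since $b\perp e$, we have $b^\top\nu=b^\top x_i/\|P_ex_i\|$. A sign error forces $|b^\top(\bar M-\nu)|\ge|b^\top\nu|$. Its conditional probability is therefore at most
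$$\Big(1+\frac{\|x_i\|^2}{(d-2)(b^\top x_i)^2}\Big)\,\mathbb E\big[\|\bar M-\nu\|^2\mid x_i,e\big].$$
The first factor is $O_{\mathbb P}(1)$, and the second is $o_{\mathbb P}(1)$ by (a). Bounded convergence for the conditional probability gives (b). ∎

### C.4 From signs to the optimal rate

**Lemma C.5.** *Let $d\le n$, and let $\psi_i\in\{-1,0,1\}$ for $i\in I_2$. Suppose that:*

1. *given $\mathcal P$, the family $(\psi_i)$ is independent of $(\varepsilon_i,b^\top\eta_i)_{i\in I_2}$;*
2. *$\max_i\mathbb P(\psi_i\ne\operatorname{sgn}(b^\top x_i)\mid\mathcal P)\to0$ in probability.*

*Then the estimator (3) has error $O_{\mathbb P}(\sqrt{d/n})$.*

*Proof.* Put $\beta_1=b^\top\beta$. Since $G$ is parallel to $b$, (5) gives $\|P_b\beta\|=O_{\mathbb P}(\sqrt{d/n})$. So it suffices to compare the ratio in (3) with $\beta_1$. Their difference is
$$\frac{m^{-1}\sum_i\psi_i\,x_i^\top P_b\beta\;+\;m^{-1}\sum_i\psi_i(\varepsilon_i-\beta_1b^\top\eta_i)}{m^{-1}\sum_i\psi_i\,b^\top z_i}.$$
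Condition on $\mathcal P$. The first term in the numerator has expected absolute value at most $\sigma_x\|P_b\beta\|$. By hypothesis 1, the second has second moment $O(1/n)$.

By hypothesis 2 and Cauchy–Schwarz, replacing $\psi_i$ by $\operatorname{sgn}(b^\top x_i)$ changes the denominator by $o_{\mathbb P}(1)$. The law of large numbers then shows that the denominator tends to $\sigma_x\sqrt{2/\pi}>0$. ∎

## Appendix D. Lemmas required for Theorem 4.4

Throughout this appendix, $1\ll d\ll d_*$ and $V$ is one of the two cleaned sets. For $i\in V$, let $\Gamma_i$ and $\Gamma_i'$ be its neighbourhoods in $V$ under $H$ and $H'$. Put $D_i=(|V|-1)\Phi^c(T_i)$. Define $T_i'$ and $D_i'$ in the same way from $u_i'$.

The first lemma says that cleaning recovers the geometric neighbourhood almost exactly, for every $\gamma<1$.

**Lemma D.1.** *For each $i\in V$, $|\Gamma_i\triangle\Gamma_i'|/D_i\to0$ in probability.*

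*Proof.* Restrict all graphs to $V$, and let $|A|$ and $|H|$ count edges. The likelihood of $A$ given $U=(u_i)_{i\in V}$ is
$$\mathbf 1\{H\le A\}\;p^{|A|-|H|}\,(1-p)^{\binom{|V|}2-|A|}.$$
So (4) is the conditional law of $U$ given $A$. Consequently $U'=(u_i')$ has i.i.d. standard Gaussian rows, $(U,U')\overset d=(U',U)$, and $H'\le A$. By (F3) and binomial concentration, $|\Gamma_i|/D_i$ and $|\Gamma'_i|/D'_i$ tend to one in probability.

*Step 1: a coarse description of $U'$.* Let $\delta^2=(1-\gamma)/16$. Put $w_i=\sqrt{1-\delta^2}\,u'_i+\delta\zeta_i$, where the $\zeta_i$ are fresh standard Gaussian vectors, and write $w=(w_i)_{i\in V}$. Since $B\to U'\to w$ is a Markov chain, the mutual information satisfies
$$I(B;w)\le I(U';w)=|V|\,d\log(1/\delta).\tag{11}$$
Define
$$C_i=\{j\in V\setminus\{i\}:\ \bar w_i^\top w_j\ge(1-2\delta^2)t\}.$$
The $w_j$ are i.i.d. standard Gaussian, so (F1) gives $\mathbb E|C_i|\le n^{\alpha+4\delta^2}=n^{\alpha+(1-\gamma)/4}$.

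*Step 2: $C_i$ contains almost all of $\Gamma'_i$.* Condition on $(u_i',\zeta_i)$. The variables $\bar u_i'^\top u_j'$ and $\bar w_i^\top w_j$ are jointly standard normal with correlation $r_0=\sqrt{1-\delta^2}\,\bar w_i^\top\bar u'_i$. As $d\to\infty$, $r_0\to1-\delta^2$ in probability. When $r_0>0$,
$$\mathbb P\big(j\notin C_i\mid j\in\Gamma'_i,\,u_i',\zeta_i\big)\le\Phi\bigg(\frac{(1-2\delta^2)t-r_0T'_i}{\sqrt{1-r_0^2}}\bigg).$$
The numerator is $-(\delta^2+o_{\mathbb P}(1))t$, so this bound tends to zero in probability. The conditional Markov inequality gives $|\Gamma'_i\setminus C_i|/D_i'\to0$ in probability.

*Step 3: $C_i$ contains few ER neighbours.* Let $Y(w,B)=\sum_i\sum_{j\in C_i}B_{ij}$ and $\lambda=\frac{1-\gamma}4\log n$. Let $\tilde B$ be an independent copy of $B$. Each pair occurs in $Y$ at most twice, so for fixed $w$,
$$\log\mathbb E\,e^{\lambda Y(w,\tilde B)}\le p\,e^{2\lambda}\sum_i|C_i|=n^{-(1-\gamma)/2}\sum_i|C_i|.$$
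The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. Apply it with $P$ the law of $B$ given $w$ and $Q$ the law of $B$, and average over $w$:
$$\lambda\,\mathbb EY(w,B)\le I(B;w)+n^{-(1-\gamma)/2}\sum_i\mathbb E|C_i|.$$
The whole construction is symmetric in the nodes of $V$. Dividing by $\lambda|V|$ and using (11) gives
$$\mathbb E\sum_{j\in C_i}B_{ij}\le\frac{C\,\big(d+n^{\alpha-(1-\gamma)/4}\big)}{\log n}.$$
By Markov's inequality and (F3), $\sum_{j\in C_i}B_{ij}\big/D_i'\to0$ in probability.

*Step 4: conclusion.* If $j\in\Gamma_i'\setminus\Gamma_i$, then $B_{ij}=1$, because $H'\le A$. Steps 2 and 3 therefore give $|\Gamma_i'\setminus\Gamma_i|/|\Gamma_i'|\to0$ in probability. By exchangeability, $|\Gamma_i\setminus\Gamma'_i|/|\Gamma_i|\to0$ as well. So $|\Gamma_i|$ and $|\Gamma_i'|$ are both $(1+o_{\mathbb P}(1))|\Gamma_i\cap\Gamma_i'|$, which proves the lemma. ∎

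The remaining wrong edges may be correlated with the features. We handle this with a bound that is uniform over all sets of nodes.

**Lemma D.2.** *Let $i\in V$, let $K\subset V\setminus\{i\}$ be fixed with $|K|=m$, and put $M'=\sum_{j\in K}H'_{ij}z_j$. Then $\mathbb E\|\bar M'-\bar x_i\|^2\to0$.*

*Proof.* Let $M^\circ=\sum_{j\in K}H_{ij}z_j$. We work on the event $t/2\le T_i\le2t$, whose probability tends to one. Given $x_i$, the mean of $M^\circ$ is $m\sigma_x\varphi(T_i)\bar x_i$. By (F1), its norm is at least $cD_it$.

For a standard normal $g$, we have $\mathbb E[g^2\mid g\ge T_i]=O(t^2)$. Hence $\mathbb E[\|z_j\|^2\mid x_i,H_{ij}=1]=O(d+t^2)$, and the total conditional variance of $M^\circ$ is at most $CD_i(d+t^2)$. By (F3), this is $o_{\mathbb P}(D_i^2t^2)$.

For a fixed set $R$ of $l$ nodes, $\sum_{j\in R}z_j\sim N(0,\sigma^2lI_d)$. By Gaussian concentration,
$$\Big\|\sum_{j\in R}z_j\Big\|\le\sigma\big(\sqrt{ld}+2l\sqrt{\log n}\big)$$
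except with probability at most $n^{-2l}$. There are at most $n^l$ such subsets of $V$. So the bound holds for all $R\subset V$ simultaneously with probability $1-O(1/n)$.

Apply it to $K\cap(\Gamma_i\setminus\Gamma_i')$ and $K\cap(\Gamma_i'\setminus\Gamma_i)$. By Lemma D.1 and (F3), $\|M'-M^\circ\|=o_{\mathbb P}(D_it)$. Thus $M'$ differs from $\mathbb E[M^\circ\mid x_i]$ by $o_{\mathbb P}(D_it)$. By (F4), $\|\bar M'-\bar x_i\|\to0$ in probability. This quantity is bounded by $2$, so it also tends to zero in $L_2$. ∎

## Appendix E. Lemma required for Theorem 4.7

**Lemma E.1.** *Let $s\sim N(0,1)$ and $\pi(s)=\Phi^c\big((T-rs)/\sqrt{1-r^2}\big)$. For every $\epsilon>0$ there is $\delta>0$ such that, if $|T/t-1|\le\delta$, $|r-\rho|\le\delta$ and $n$ is large, then*
$$n\,\mathbb E\min\{\pi(s),\pi(s)^2/p\}\le n^{\kappa+\epsilon/2}.$$

*Proof.* If $\theta=0$, then $\kappa=\alpha$, and it suffices to note that $n\,\mathbb E\pi(s)=n\Phi^c(T)\le n^{\alpha+2\delta}$.

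Suppose $\theta>0$, so that $p=e^{-(1-\theta)L}$. Write $s=at$. By (F1), $\pi(s)\le e^{-(F(a)-C\delta)L}$ uniformly over $|a|\le2$. On this range, Lemma C.2 gives
$$\varphi(s)\min\{\pi,\pi^2/p\}\le\exp\Big\{-L\big(a^2+\max\{F(a),\,2F(a)-1+\theta\}-C\delta\big)\Big\}\le e^{-(1+\ell_*-C\delta)L}.$$
The range $|a|>2$ has probability at most $2e^{-4L}$, which is negligible because $\ell_*<1$. Integrating over $s$ and using $ne^{-(1+\ell_*)L}=n^\kappa$ bounds the left side of the lemma by $Ct\,n^{\kappa+C\delta}$. Taking $\delta$ small completes the proof. ∎
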